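# AN ELEMENTARY EXISTENCE PROOF FOR STRONGLY MONOTONE CONTINUOUS COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The theorem of Bodo and Hanson on continuous complementarity is proved by induction on the number of coordinates. It states that the problem has exactly one bounded measurable solution when its mapping has bounded measurable values, is continuous, and is pointwise strongly monotone. The proof uses no fixed point theorem, compactness argument or measurable selection. The constraint qualification in the original statement is not needed.

## 1. Introduction.

The nonlinear complementarity problem, studied by Cottle (1966) and Karamardian (1969), asks for an $n$-vector $x$ with

$$x\ge 0,\qquad f(x)\ge 0,\qquad xf(x)=0. \tag{1.1}$$

Karamardian showed that there is exactly one such vector when $f$ is continuous and strongly monotone on the nonnegative orthant. Bodo and Hanson (1974) replaced $x$ by a bounded measurable function on $[0,T]$ and required strong monotonicity pointwise in $t$. Their main result, Theorem 3.7, gives existence and uniqueness under the further condition that each $f_i(0,t)$ is either nonnegative for all $t$ or negative for all $t$. Their argument applies Himmelberg's fixed point theorem on a family of simplices, studies how the fixed point varies with the simplex, and ends with an appeal to connectedness.

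There are other routes to such a theorem. One may solve (1.1) separately for each $t$, as Bodo and Hanson observe for linear $f$. In general this requires showing that $f(x,t)$ depends only on $x(t)$, and that the pointwise solutions form a bounded measurable function. It also requires the finite dimensional theorem, which is usually obtained from Brouwer's theorem as in Hartman and Stampacchia (1966), or else by the methods of Minty (1962). Alternatively, one may adapt the problem to a general existence theorem. Bazaraa, Goode and Nashed (1972) give one for reflexive spaces, a class which excludes $L^\infty$. Guo, Zhang, Wang and Wu (2017) and Guo, Mu and Tu (2026) give others for modules of measurable functions, using random versions of Brouwer's theorem. The familiar contraction argument needs a Lipschitz condition, which is not assumed here.

We use none of these results. We fix the last coordinate, solve for the others by induction, and define the correct last coordinate as an infimum over the rationals. A single inequality, (3.2), supplies both the monotonicity and the continuity that this step needs. The finite dimensional theorem is obtained as a corollary.

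Eliminating coordinates is an old idea. It underlies the principal pivoting of Cottle (1966). The closest arguments known to us are the nested binary search for fixed points of contractions in Fearnley, Gordon, Mehta and Savani (2018), and the recursive root finding of Hollender, Lawrence and Segal-Halevi (2023), both in finite dimensions. The uniqueness argument and the use of rationals to secure measurability are standard. Our contribution is to carry out the elimination directly in $L^\infty$, under the hypotheses of Bodo and Hanson.

Section 2 states the problem. Section 3 proves the theorem, and Section 4 records two special cases and an extension.

We write $L_n$ for the space of bounded measurable functions from $[0,T]$ to $E^n$, identified when equal almost everywhere, with norm $\|\cdot\|_\infty$. Its nonnegative cone is $L_n^+$. The scalar product $xy$ and the Euclidean length $|x|$ are taken pointwise. Relations between functions hold almost everywhere, and numbers are identified with constant functions.

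## 2. The Continuous Complementarity Problem.

Let $f:L_n^+\to L_n$, and write $f(x,t)$ for the value of $f(x)$ at $t$. The problem is to find $x\in L_n^+$ with

$$f(x)\ge 0,\qquad xf(x)=0. \tag{2.1}$$

**DEFINITION 2.1.** The mapping $f$ is *continuous* if $\|x^{(j)}-x\|_\infty\to0$ in $L_n^+$ implies $f(x^{(j)})\to f(x)$ almost everywhere.

This holds if $f(\cdot,t)$ is continuous for each $t$. It also holds if $f$ is norm continuous into $L_n$. Thus it covers both readings of the continuity hypothesis of Bodo and Hanson.

Call $x\in L_n^+$ *complementary in coordinate $i$* if $f_i(x)\ge0$ and $x_if_i(x)=0$. The solutions of (2.1) are the functions that are complementary in every coordinate. If $x$ and $y$ are both complementary in coordinate $i$, then

$$(x_i-y_i)[f_i(x)-f_i(y)]=-x_if_i(y)-y_if_i(x)\le0. \tag{2.2}$$

## 3. Existence and Uniqueness.

**DEFINITION 3.1.** The mapping $f$ is *strongly monotone* if, for some constant $k>0$,

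$$(x-y)[f(x)-f(y)]\ge k|x-y|^2\qquad\text{for all }x,y\in L_n^+. \tag{3.1}$$

The exceptional null set may depend on $x$ and $y$.

The following lemma passes from $n-1$ complementary coordinates to $n$.

**LEMMA 3.2.** Let $f$ be continuous and strongly monotone. Suppose that for each $s\in L_1^+$ there is an $x^s\in L_n^+$ which has last coordinate $s$ and is complementary in every coordinate $i<n$. Then one of the functions $x^s$ solves (2.1).

**PROOF.** Put $\phi(s)=f_n(x^s)\in L_1$. Apply (3.1) to $x^r$ and $x^s$. By (2.2), the first $n-1$ terms of the scalar product are nonpositive, so

$$k|x^r-x^s|^2\le(r-s)[\phi(r)-\phi(s)]. \tag{3.2}$$

Since $|x^r-x^s|\ge|r-s|$, it follows that

$$\phi(r)\ge\phi(s)+k(r-s)\qquad\text{on the set where }r>s. \tag{3.3}$$

We use (3.2) and (3.3) for only countably many pairs of functions, so one null set accounts for all exceptions. Define

$$\bar s(t)=\inf\{q>0:\ q\text{ rational},\ \phi(q,t)\ge0\}.$$

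This function is measurable, being an infimum over a countable family. By (3.3), $\phi(q)\ge\phi(0)+kq$, so $0\le\bar s\le\|\phi(0)\|_\infty/k$. Hence $\bar s\in L_1^+$.

For $\epsilon=\frac12,\frac13,\dots$, put $a=\bar s+\epsilon$ and $b=(1-\epsilon)\bar s$. By the definition of $\bar s$, some positive rational $q<a(t)$ has $\phi(q,t)\ge0$. If $\bar s(t)>0$, any rational $q$ with $b(t)<q<\bar s(t)$ has $\phi(q,t)<0$. Therefore (3.3) gives

$$\phi(a)\ge0,\qquad\text{and}\qquad\phi(b)<0\ \text{ where }\bar s>0. \tag{3.4}$$

Also by (3.3), $\phi(a)\le\phi(\bar s+1)$, and $\phi(b)\ge\phi(0)$ where $\bar s>0$. Inserting these bounds in (3.2) yields

$$k|x^a-x^{\bar s}|^2\le\epsilon\,[\phi(\bar s+1)-\phi(\bar s)],\qquad k|x^b-x^{\bar s}|^2\le\epsilon\,\bar s\,[\phi(\bar s)-\phi(0)].$$

Each right side is $\epsilon$ times a fixed bounded function. Thus $x^a$ and $x^b$ tend to $x^{\bar s}$ in norm as $\epsilon\to0$. By the continuity of $f$, both $\phi(a)$ and $\phi(b)$ tend to $\phi(\bar s)$ almost everywhere.

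In the limit, (3.4) says that $\phi(\bar s)\ge0$, with equality where $\bar s>0$. So $x^{\bar s}$ is complementary in coordinate $n$ as well, and it solves (2.1). ∎

**THEOREM 3.3.** If $f:L_n^+\to L_n$ is continuous and strongly monotone, then (2.1) has exactly one solution.

**PROOF.** If $x$ and $y$ are solutions, then (2.2) and (3.1) give $k|x-y|^2\le0$, so $x=y$.

For existence we use induction on $n$. When $n=1$, Lemma 3.2 applies with $x^s=s$. Let $n>1$ and fix $s\in L_1^+$. The mapping

$$u\mapsto\big(f_1(u,s),\dots,f_{n-1}(u,s)\big),\qquad u\in L_{n-1}^+,$$

is continuous. It is strongly monotone by (3.1), applied to pairs with the same last coordinate $s$. By induction its complementarity problem has a solution $u^s$. Lemma 3.2 now applies with $x^s=(u^s,s)$. ∎

Theorem 3.3 contains Theorem 3.7 of Bodo and Hanson (1974). It imposes no condition on the signs of $f_i(0,t)$, and its hypotheses concern only the nonnegative cone.

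**REMARK 3.4.** One may prefer not to identify functions that agree almost everywhere, to use the supremum norm, and to assume continuity and (3.1) at every $t$. The same proof then has no exceptional sets, and gives a unique bounded measurable function satisfying (2.1) at every $t$.

## 4. Special Cases and an Extension.

**COROLLARY 4.1.** (Karamardian) Let $g:E^n_+\to E^n$ be continuous, and suppose that $(u-v)[g(u)-g(v)]\ge k|u-v|^2$ for some $k>0$ and all $u,v\in E^n_+$. Then (1.1), with $g$ in place of $f$, has exactly one solution.

**PROOF.** Apply Theorem 3.3 to $f(x,t)=g(x(t))$ on $[0,1]$. Almost every value of the resulting function solves (1.1). Two different solutions of (1.1) would give two different constant solutions of (2.1). ∎

**COROLLARY 4.2.** Let $c\in L_n$, and let $M$ be a bounded measurable $n\times n$ matrix function. Suppose that $vM(t)v\ge k|v|^2$ for some $k>0$, all $v\in E^n$ and almost all $t$. Then (2.1) has exactly one solution for $f(x,t)=M(t)x(t)+c(t)$.

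**PROOF.** This $f$ is continuous and satisfies (3.1). ∎

This is Corollary 4.5 of Bodo and Hanson without its restriction on the signs of the constant term.

**REMARK 4.3.** Theorem 3.3 remains true if (3.1) is replaced by the weaker assumption that, for some $k>0$,

$$\max_i\,(x_i-y_i)[f_i(x)-f_i(y)]\ge k|x-y|^2\qquad\text{for all }x,y\in L_n^+. \tag{4.1}$$

This is the pointwise form of the uniform $P$-property, for which the finite dimensional result is due to Moré (1974). Wherever $x\ne y$, the maximum in (4.1) is positive, so it cannot be attained at an index for which (2.2) holds or for which $x_i=y_i$. This observation gives uniqueness and (3.2), and shows that (4.1) is inherited when the last coordinate is fixed. These were the only uses of (3.1).

## Bibliography

Bazaraa, M. S., Goode, J. J. and Nashed, M. Z. (1972). A nonlinear complementarity problem in mathematical programming in Banach space. *Proc. Amer. Math. Soc.* **35**, 165–170.

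Bodo, E. P. and Hanson, M. A. (1974). A class of continuous nonlinear complementarity problems. FSU Statistics Report M317, Florida State University.

Cottle, R. W. (1966). Nonlinear programs with positively bounded Jacobians. *SIAM J. Appl. Math.* **14**, 147–158.

Fearnley, J., Gordon, S., Mehta, R. and Savani, R. (2018). Unique end of potential line. arXiv:1811.03841.

Guo, T., Mu, X. and Tu, Q. (2026). The random KKM mapping principle and its applications. arXiv:2611.18408.

Guo, T., Zhang, E., Wang, Y. and Wu, M. (2017). $L^0$-convex compactness and its applications to random convex optimization and random variational inequalities. arXiv:1709.07137.

Hartman, P. and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Math.* **115**, 271–310.

Hollender, A., Lawrence, C. and Segal-Halevi, E. (2023). Computing approximate roots of monotone functions. arXiv:2310.07333.

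Karamardian, S. (1969). The nonlinear complementarity problem with applications, Part 1. *J. Optim. Theory Appl.* **4**, 87–98.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346.

Moré, J. J. (1974). Coercivity conditions in nonlinear complementarity problems. *SIAM Review* **16**, 1–16.
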